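\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\cond}{\operatorname{cond}}

\title{The hyperbolic QR method for the indefinite least squares problem is forward stable but not backward stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperbolic QR (HQR) method solves the indefinite least squares (ILS) problem at the cost of one Householder QR factorization. Its backward stability was left open in 2003, and the proof of its forward stability rests on an assumption that was refuted in 2010. We settle both questions. The method is forward stable for every ILS problem, but it is not backward stable: in fixed dimensions, its worst-case backward error is of order $u^{2/3}$, where $u$ is the unit roundoff. If the problem is at relative distance $1/\kappa\gg u$ from ill-posedness, the sharp order is $u\kappa^{1/4}$. Both orders are attained by explicit $4\times3$ problems in binary arithmetic, on which the factorization is computed exactly. We also derive a computable formula for the backward error of an arbitrary approximate solution, and show that the splitting method of Zhang and Li, suitably implemented, has the backward stability that the HQR method lacks.

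\medskip\noindent
\emph{Keywords:} indefinite least squares problem; hyperbolic QR factorization; backward error; forward stability; splitting method.
\end{abstract}

\section{Introduction}

Given $A\in\mathbb{R}^{m\times n}$ and $0\ne b\in\mathbb{R}^m$, the indefinite least squares (ILS) problem of \citet{cgs} is
\begin{equation}\label{ils}
\min_{x\in\mathbb{R}^n}(b-Ax)^TJ(b-Ax),\qquad J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\quad p+q=m,\quad q\ge1 .
\end{equation}
We assume that $H=A^TJA$ is positive definite. Then $p\ge n$, and the minimizer is the unique solution of the normal equation $A^TJ(b-Ax)=0$. The problem arises in total least squares, $H^\infty$ smoothing and downdating.

The first direct solver was the backward stable QR-Cholesky method of \citet{cgs}. Next, \citet{bhp} introduced the hyperbolic QR (HQR) method, which needs only $2mn^2-\frac23n^3$ operations. \citet{xu} obtained a backward stable variant by normalizing $A$ first, and \citet{boj} treated these methods in a common framework. For large problems, \citet{zl} proposed a parameter-free splitting (SP) method and two randomized versions of it. They proved that the SP method converges for every problem \eqref{ils} in exact arithmetic. Further splittings have followed \citep[see, e.g.,][]{lm}.

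To compare such methods in floating point arithmetic one needs the backward error. As in \citet{dz}, for a weight $\theta>0$ we put
\begin{equation}\label{be}
\eta_\theta(x)=\min\left\{\|[E,\ \theta f]\|_F:\ (A+E)^TJ\big(b+f-(A+E)x\big)=0\right\}.
\end{equation}
The relative backward error is $\eta(x)=\eta_\theta(x)/\|A\|_F$ with $\theta=\|A\|_F/\|b\|$. It measures a perturbation by
\begin{equation}\label{datanorm}
\left(\|E\|_F^2/\|A\|_F^2+\|f\|^2/\|b\|^2\right)^{1/2}.
\end{equation}
Let $\cond(A,b)$ be the relative condition number of the solution in this norm, and let $u$ be the unit roundoff. A method with output $\hat x$ is \emph{backward stable} if $\eta(\hat x)\le Cu$. It is \emph{forward stable} if its relative error is at most $Cu\cond(A,b)+O(u^2)$. Here $C$ may depend only on the dimensions.

\subsection{Motivation and contributions}

The guarantee of \citet{zl} requires nothing beyond solvability. It is natural to ask which ILS solvers remain reliable on all problems once rounding errors are present. This is unknown even for the HQR method. \citet{bhp} left its backward stability open, along with the problem of finding a computable formula for the backward error. They proved forward stability on the assumption that a certain perturbation bound is nearly attainable. \citet{grcar} showed that this assumption can fail by an arbitrarily large factor, so forward stability is unproved too. For the backward error, \citet{dz} gave a linearization estimate, valid under a smallness condition.

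We answer the three questions and then return to the SP method.
\begin{enumerate}
\item The HQR method is forward stable for every ILS problem (Theorem~\ref{thm:forward}).
\item It is not backward stable. Its backward error is always $O(u^{2/3})$, and it is $O(u\kappa^{1/4})$ when $u\kappa$ is small, with $\kappa$ defined in \eqref{kappa} (Theorem~\ref{thm:upper}). Both exponents are sharp, already for $n=3$ and $q=1$ (Theorem~\ref{thm:lower}).
\item The backward error \eqref{be} is given by an eigenvalue formula with two scalar parameters (Theorem~\ref{thm:formula}).
\item If $u\kappa$ is small, $k$ steps of a suitably implemented SP method give backward error $O(u+\min\{1/k,\exp(-k\gamma/8)\})$, where $1-\gamma$ is its convergence factor (Theorem~\ref{thm:sp}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:be} studies the backward error. Section~\ref{sec:hqr} contains the main results, on the HQR method. The SP method is analysed in Section~\ref{sec:sp}, and Section~\ref{sec:end} concludes.

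\subsection{Notation}
We write $\|\cdot\|$ for the 2-norm, $G^{(i)}$ and $G_{(j)}$ for the $i$th row and $j$th column of a matrix, and $z^{(i)}$ and $z^{(i:j)}$ for entries and subvectors of a vector. The first $p$ rows of $[A,b]$ are $[A_1,b_1]$ and the others are $[A_2,b_2]$. Define
\begin{equation}\label{kappa}
\delta(A)=\min_{\|z\|=1}\big(\|A_1z\|-\|A_2z\|\big),\qquad \kappa=\|A\|_F/\delta(A).
\end{equation}
The matrix $H$ is positive definite exactly when $\delta(A)>0$. In that case
\begin{equation}\label{gap}
\|Az\|\ge\delta(A)\|z\|,\qquad z^THz\ge\delta(A)\|z\|\|Az\|,\qquad |\delta(A+E)-\delta(A)|\le\sqrt2\|E\|.
\end{equation}
Up to a factor $\sqrt2$, $1/\kappa$ is the relative distance from $A$ to a matrix for which definiteness fails.

We use the standard model of arithmetic: each operation, including the square root, has relative error at most $u$, and there is no underflow or overflow. The relation $\alpha\lesssim\beta$ means $\alpha\le C\beta$ with $C$ depending only on $m$, and $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$. ``Sufficiently small'' means below a threshold depending only on $m$. We always take $u$ sufficiently small. Since $\eta$ and $\cond$ are invariant under scaling $A$ and $b$ separately, proofs may normalize $\|A\|_F=\|x\|=1$.

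\section{Backward error for the ILS problem}\label{sec:be}

We first extend the least squares formula of \citet{wks}. The proof combines their parametrization with the theorem of \citet{brickman}: for real symmetric matrices $K_1,K_2$ of order at least $3$, the set $\{(v^TK_1v,v^TK_2v):\|v\|=1\}$ is convex.

\begin{theorem}\label{thm:formula}
Let $m\ge3$, $x\in\mathbb{R}^n$, $r=b-Ax$ and $\nu=(\|x\|^2+\theta^{-2})^{-1}$. For $|t|\le1$ put
\[
g(t)=\theta^2tb+\nu(J-tI)r,\qquad
K(t)=AA^T+\theta^2bb^T-\nu rr^T-\frac{g(t)g(t)^T}{\theta^2t^2+\nu(1-t^2)}.
\]
Then
\[
\eta_\theta(x)^2=\nu\|r\|^2+\inf_{|t|<1}\ \max_{\lambda\in\mathbb{R}}\ \lambda_{\min}\big(K(t)+\lambda(J-tI)\big).
\]
\end{theorem}

\begin{proof}
A pair $(E,f)$ is feasible in \eqref{be} if and only if $(A+E)^Tv=0$ and $r+f-Ex=\tau Jv$ for some unit vector $v$ and real $\tau$. A zero residual is included because $m>n$. With $t=v^TJv$ and $\Pi=I-vv^T$, these conditions read
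\[
v^TE=-v^TA,\qquad v^Tf=\tau t-v^Tb,\qquad \Pi[E,\ \theta f]\begin{bmatrix}-x\\1/\theta\end{bmatrix}=\Pi(\tau Jv-r).
\]
For fixed $v$ and $\tau$, the least value of $\|[E,\theta f]\|_F^2$ is therefore
\begin{align*}
&\|A^Tv\|^2+\theta^2(\tau t-v^Tb)^2+\nu\|\Pi(\tau Jv-r)\|^2\\
&\quad=\nu\|r\|^2+v^T(AA^T+\theta^2bb^T-\nu rr^T)v-2\tau v^Tg(t)+\tau^2\big(\theta^2t^2+\nu(1-t^2)\big).
\end{align*}
Minimizing over $\tau$ gives $\nu\|r\|^2+v^TK(t)v$. This is continuous in $v$, and the unit vectors with $|t|<1$ are dense in the sphere. Hence $\eta_\theta(x)^2=\nu\|r\|^2+\inf_{|t|<1}\psi(t)$, where $\psi(t)$ is the minimum of $v^TK(t)v$ over unit vectors with $v^TJv=t$.

Fix $|t|<1$. Clearly $\lambda_{\min}(K(t)+\lambda(J-tI))\le\psi(t)$ for all $\lambda$. The compact convex set $\{(v^TJv,v^TK(t)v):\|v\|=1\}$ projects onto $[-1,1]$, so it has a nonvertical supporting line at its lower boundary point $(t,\psi(t))$. Thus, for some $\lambda$, we have $v^TK(t)v+\lambda(v^TJv-t)\ge\psi(t)$ for all unit $v$. This gives equality.
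\end{proof}

\begin{remark}
For $J=I$ only $t=1$ occurs, and $K(1)=AA^T-\nu rr^T$ is the matrix of \citet{wks}. In general, the inner problem is a concave maximization in one variable. The inequality $\eta_\theta(x)^2\ge\tau$ says that for every $|t|<1$ some $\lambda$ makes $K(t)+\lambda(J-tI)+(\nu\|r\|^2-\tau)I$ positive semidefinite. Semidefiniteness is a sign condition on the coefficients of the characteristic polynomial, so this is a first-order sentence in two real variables. For rational data it can be decided in polynomial time \citep{renegar}, and bisection gives $\eta_\theta(x)$ to any accuracy.
\end{remark}

The stability analysis uses explicit perturbations, supplied by the next two lemmas.

\begin{lemma}\label{lem:tools}
\emph{(i)} Let $\|x\|=1$, $r\ne0$ and $g=B^TJr$ for some matrix $B$. There is $E$ with $Ex=0$, $\|E\|_F\le\|g\|/\|r\|$ and $(B+E)^TJr=(x^Tg)x$.

\emph{(ii)} If $w\ne0$ and $4|\phi|\le\|w\|^2$, some multiple $e$ of $Jw$ satisfies $\phi+e^TJw-e^TJe=0$ and $\|e\|\le2|\phi|/\|w\|$.
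\end{lemma}

\begin{proof}
For (i), take $E=-Jrg^T(I-xx^T)/\|r\|^2$. For (ii), let $e=\pm2|\phi|Jw/\|w\|^2$. Then $e^TJw=\pm2|\phi|$ and $|e^TJe|\le|\phi|$. The expression is nonnegative at one of these points and nonpositive at the other, so it vanishes between them.
\end{proof}

\begin{lemma}\label{lem:rhs}
Let $\sigma=\|b\|+\|Ax\|$. If $x$ satisfies the normal equation of $(A+E,b+f)$ with $\|E\|_F\le\epsilon\|A\|_F$ and $\|f\|\le\epsilon\sigma$, then $\eta(x)\lesssim\epsilon$.
\end{lemma}

\begin{proof}
The claim is immediate if $\|b\|\ge\sigma/4$. Otherwise normalize $\|A\|_F=\|x\|=1$, so that $3\sigma/4\le\|Ax\|\le1$. The perturbations $-A$ and $(b-Ax)x^T$ of $A$ show that $\eta(x)\le\min\{1,\sigma\}$. We may therefore assume $\epsilon\le\min\{1,\sigma\}/8$.

Let $a=(A+E)x$, so that $5\sigma/8\le\|a\|\le9\sigma/8$. Put $w=b-2a$ and $\phi=a^TJ(b-a)=-a^TJf$. Then $\|w\|\ge\sigma$ and $|\phi|\le\frac98\epsilon\sigma^2$. Lemma~\ref{lem:tools}(ii) gives $e$ with $\|e\|\le\frac94\epsilon\sigma$ and $(a+e)^TJ(b-a-e)=0$.

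Set $B=A+E+ex^T$ and $r=b-Bx=b-a-e$. Then $\frac3{32}\sigma\le\|r\|\le2\sigma$, and the vector
\[
g=B^TJr=-(A+E)^TJ(f+e)+(e^TJr)x
\]
satisfies $x^Tg=0$ and $\|g\|\lesssim\epsilon\sigma$. Lemma~\ref{lem:tools}(i) removes $g$ by a further perturbation of $B$ of norm $\lesssim\epsilon$ that leaves $r$ unchanged.
\end{proof}

\section{HQR method for the ILS problem}\label{sec:hqr}

Algorithm~\ref{alg:hqr} states the method of \citet{bhp}. The hyperbolic rotations are applied in the mixed form analysed by \citet{bbvh}, and each new diagonal entry is the square root that defines its rotation. A reflection is skipped when there is nothing to annihilate.

\begin{algorithm}[ht]
\caption{HQR method for the ILS problem \eqref{ils}.}\label{alg:hqr}
\begin{algorithmic}[1]
\STATE Set $M=[A,b]$. Triangularize $A_1$ by Householder reflections on the first $p$ rows of $M$.
\FOR{$k=1,\ldots,n$}
\STATE Annihilate $M_{p+2,k},\ldots,M_{m,k}$ by a reflection on the last $q$ rows.
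\STATE Set $\alpha=M_{kk}$ and $\beta=M_{p+1,k}$. Report breakdown if $|\alpha|\le|\beta|$.
\STATE Set $M_{kk}=\sqrt{(\alpha+\beta)(\alpha-\beta)}$, $M_{p+1,k}=0$, $c=\alpha/M_{kk}$ and $s=\beta/M_{kk}$.
\STATE For $j>k$, set $M_{kj}=cM_{kj}-sM_{p+1,j}$ and then $M_{p+1,j}=M_{p+1,j}/c-(s/c)M_{kj}$.
\ENDFOR
\STATE Let $[R,d]$ be the first $n$ rows of $M$. Solve $Rx=d$ by back substitution.
\end{algorithmic}
\end{algorithm}

\subsection{Rounding errors}

Assume that there is no breakdown, and let $\hat x$ be the output. In row $k$ of the back substitution, divide by the rounding factor attached to the diagonal entry. This shows that $R'\hat x=d'$ exactly, where $T'=[R',d']$ differs from the computed $[R,d]$ by relative perturbations $\lesssim u$ of the entries \emph{to the right of the diagonal}.

Let $M_0$ be the array after line 1, and let $T$ be its first $n$ rows. Let $M_k$ be the array after step $k$, with its first $k$ rows replaced by those of $T'$. Let $Z_k$ be the last $q$ rows of $M_k$. We call a matrix with $n+1$ columns an \emph{error matrix} if its first $n$ columns have norm $\lesssim u\|A\|_F$ and its last column has norm $\lesssim u(\|b\|+\|d'\|)$.

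The next lemma is essentially the mixed error analysis of \citet{bbvh}, \citet{stewart} and \citet{bhp}. We include a proof because we need the zero patterns in (a).

\begin{lemma}\label{lem:round}
There are error matrices $E_k,F_k,\Delta_k,\Delta$ with the following properties.
\begin{enumerate}
\item[(a)] $M_0=Q_0([A,b]+E_0)$, where $Q_0$ is orthogonal and acts on the first $p$ rows. For $k\ge1$,
\[
M_k+F_k=Q_k(M_{k-1}+E_k),\qquad Q_k^TJQ_k=J,
\]
where the first $k-1$ columns of $E_k$ and the first $k$ columns of $F_k$ are zero.
\item[(b)] For some orthogonal matrices $G_k$ and $G$,
\begin{equation}\label{orth}
\begin{bmatrix}T^{(k)}\\Z_k\end{bmatrix}+\Delta_k=G_k\begin{bmatrix}T'^{(k)}\\Z_{k-1}\end{bmatrix},
\qquad
\begin{bmatrix}\tilde T\\\tilde Z\end{bmatrix}:=\begin{bmatrix}T\\Z_n\end{bmatrix}+\Delta=G\begin{bmatrix}T'\\Z_0\end{bmatrix}.
\end{equation}
\end{enumerate}
\end{lemma}

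\begin{proof}
Computed reflections act as exact orthogonal matrices on data with columnwise relative perturbations $\lesssim u$ \citep[Lemma 19.3 and Theorem 19.4]{higham}. This covers lines 1 and 3.

At step $k$, let $c,s$ be the exact parameters for the computed pivot pair. The computed parameters and the new pivot have relative errors $\lesssim u$. In column $k$, the result is thus the exact rotation of the pivot pair scaled by a factor within $Cu$ of one.

In a column $j>k$, let $(\alpha,\beta)$ be the input and $(\alpha',\beta')$ the computed output. Then $\alpha'=c\tilde\alpha-s\tilde\beta$, where $\tilde\alpha,\tilde\beta$ are relative perturbations $\lesssim u$ of $\alpha,\beta$. The second output of the exact rotation of $(\tilde\alpha,\tilde\beta)$ is $\tilde\beta'=\tilde\beta/c-(s/c)\alpha'$. Since $|1/c|$ and $|s/c|$ are at most one, $|\beta'-\tilde\beta'|\lesssim u(|\beta|+|\alpha'|)$. Put the input perturbations in $E_k$. Put the output perturbations, and those of row $k$ in the back substitution, in $F_k$. This gives the relation and the zero patterns in (a), with $j$th columns of norm
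\[
\lesssim u\big(|T_{kj}|+|T'_{kj}|+\|(Z_{k-1})_{(j)}\|\big).
\]

The exact rotation can be rewritten as
\[
\begin{bmatrix}\tilde\alpha\\\tilde\beta'\end{bmatrix}=\begin{bmatrix}1/c&s/c\\-s/c&1/c\end{bmatrix}\begin{bmatrix}\alpha'\\\tilde\beta\end{bmatrix},
\]
and this matrix is orthogonal. We obtain the first relation in \eqref{orth}, with the same column bounds. That relation also lets us drop $|T_{kj}|$ from the bounds.

Let $S_k$ consist of the first $k$ rows of $T$, the last $n-k$ rows of $T'$, and $Z_k$. Then $S_k$ is an orthogonal transformation of $S_{k-1}$ up to columnwise relative errors $\lesssim u$. Composing these steps gives the second relation in \eqref{orth}. It also shows that the $j$th columns of $S_0,\ldots,S_n$ have comparable norms. For $j\le n$ these norms are $\lesssim\|A\|_F$, as seen from $S_n$. For $j=n+1$ they are $\lesssim\|b\|+\|d'\|$, as seen from $S_0$. Hence all the perturbations are error matrices.
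\end{proof}

The first $n$ columns of $Z_n$ vanish, so those of $\tilde Z$ have norm $\lesssim u\|A\|_F$. Applying \eqref{orth} to $(y^T,0)^T$ gives
\begin{equation}\label{Ry}
\|R'y\|\le\|Ay\|+Cu\|A\|_F\|y\|\qquad\text{for all }y.
\end{equation}
Define the \emph{reduced problem} $[\tilde A,\tilde b]=\left[\begin{smallmatrix}\tilde T\\Z_0\end{smallmatrix}\right]$, and write $J$ also for its signature matrix. It arises from $[A,b]$ by applying $Q_0$, adding an error matrix, and deleting rows $n+1,\ldots,p$. The deleted rows vanish in the first $n$ columns and so do not affect the normal equation. Taking Gram matrices in \eqref{orth}, we get
\begin{equation}\label{gram}
[\tilde A,\tilde b]^TJ[\tilde A,\tilde b]=T'^TT'-\tilde Z^T\tilde Z .
\end{equation}

\subsection{Forward stability}

\begin{theorem}\label{thm:forward}
For every ILS problem \eqref{ils} with solution $x\ne0$, the output of Algorithm~\ref{alg:hqr} satisfies
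\[
\|\hat x-x\|/\|x\|\le Cu\cond(A,b)+O(u^2),
\]
where $C$ depends only on $m$. The constant in $O(u^2)$ may depend on $(A,b)$.
\end{theorem}

\begin{proof}
Normalize $\|A\|_F=\|x\|=1$. Put $r=b-Ax$, $\sigma=\|b\|+\|Ax\|$, $P=I-xx^T$ and $\xi=(-x^T,1)^T$. For $y\in\mathbb{R}^n$, write $y_0=x^Ty$ and $\bar y=(y^T,0)^T$. For any $m\times(n+1)$ matrices $X$ and $D=[E,f]$,
\begin{equation}\label{bilinear}
\bar y^T(D^TJX+X^TJD)\xi=(EPy)^TJX\xi-(Ex)^TJX(\bar y-y_0\xi)+f^TJX\bar y .
\end{equation}
For $X=[A,b]$, differentiating the normal equation shows that this equals $y^TH\dot x$, where $\dot x$ is the derivative of the solution in the direction $D$. The norm of this functional of $D$, with respect to \eqref{datanorm}, is
\[
N(y)=\big(\|r\|^2\|Py\|^2+\|Ay-y_0r\|^2+\|b\|^2\|Ay\|^2\big)^{1/2}.
\]
Hence $\cond(A,b)=\max_{y\ne0}N(y)/\|Hy\|$.

First, we show that
\begin{equation}\label{N1}
\sigma\|Ay\|\lesssim N(y).
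\end{equation}
This is clear if $\|b\|\ge\sigma/4$. Otherwise $\sigma\le4/3$, $\sigma/2\le\|r\|\le\sigma$ and $\|Ax-r\|\ge\sigma$. From $Ay-y_0r=APy+y_0(Ax-r)$ we get $|y_0|\sigma\le N(y)+\|Py\|$. So $\|Ay\|\le2N(y)+\|Py\|$, and \eqref{N1} follows because $\sigma\|Py\|\le2N(y)$.

Next, let $H_k$ be the leading $k\times k$ block of $H$. The key estimate is
\begin{equation}\label{N2}
\|x^{(k+1:n)}\|\,\|H_k^{-1}\|^{1/2}\le\sqrt n\,\cond(A,b).
\end{equation}
To prove it, note that by the triangle and Cauchy--Schwarz inequalities,
\[
\|Py\|\|Ay\|\le\|Py\|\|Ay-y_0r\|+|y_0|\|r\|\|Py\|\le\|y\|N(y).
\]
If $y$ is a unit eigenvector of $H$ with eigenvalue $\lambda$, then $\|Ay\|\ge\sqrt\lambda$ and $N(y)\le\lambda\cond(A,b)$. Thus $\|Py\|/\sqrt\lambda\le\cond(A,b)$, and summing over an eigenbasis gives $\|PH^{-1/2}\|_F\le\sqrt n\cond(A,b)$. Now choose a unit vector $v$, supported on the first $k$ coordinates, with $v^THv=1/\|H_k^{-1}\|$. Since $|x^Tv|\le\|x^{(1:k)}\|$,
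\[
\|x^{(k+1:n)}\|\le\|Pv\|\le\|PH^{-1/2}\|\,(v^THv)^{1/2},
\]
which proves \eqref{N2}.

We now turn to the computed solution. By \eqref{gram}, $R'^TR'=H+O(u)$ and $R'^Td'=A^TJb+O(u)(1+\|d'\|)$. Hence $d'$ stays bounded and $\hat x=x+O(u)$. Also $T'\xi=R'(\hat x-x)=O(u)$, and $\|d'\|\le\sigma+O(u)$ by \eqref{Ry}. Fix $y$ with $\|Hy\|=1$. We have
\[
\bar y^T[A,b]^TJ[A,b]\xi=0,\qquad \bar y^TM_n^TJM_n\xi=y^TR'^TR'(\hat x-x)=y^TH(\hat x-x)+O(u^2).
\]
By Lemma~\ref{lem:round}(a), the difference telescopes, up to $O(u^2)$, into a signed sum of $2n+1$ terms \eqref{bilinear}. In each term, either $(X,D)=([A,b],E_0)$, which we count as $k=0$, or $X=M_k$ and $D\in\{F_k,E_{k+1}\}$. In all cases the first $k$ columns of $D$ vanish, so $\|Ex\|\lesssim u\|x^{(k+1:n)}\|$.

The first relation in \eqref{orth} gives $\|Z_iz\|\le\|Z_{i-1}z\|+|T'^{(i)}z|+O(u)\|z\|$. Therefore
\[
\|Xz\|\lesssim\|[A,b]z\|+\|(T'z)^{(1:k)}\|+O(u)\|z\|.
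\]
Take $z=\xi$, $\bar y$ and $\bar y-y_0\xi$, and use \eqref{Ry}. Up to terms $O(u)$,
\[
\|X\xi\|\lesssim\|r\|,\qquad\|X\bar y\|\lesssim\|Ay\|,\qquad\|X(\bar y-y_0\xi)\|\lesssim\|Ay-y_0r\|+\|(R'y)^{(1:k)}\|.
\]
Since $R'^T$ is lower triangular and $R'^T(R'y)=Hy+O(u)$, we have $\|(R'y)^{(1:k)}\|\le\|H_k^{-1}\|^{1/2}+O(u)$. This term is absent for $k=0$. So each term \eqref{bilinear} is, in modulus,
\[
\lesssim u\Big(\|r\|\|Py\|+\|Ay-y_0r\|+\|x^{(k+1:n)}\|\|H_k^{-1}\|^{1/2}+\sigma\|Ay\|\Big)+O(u^2).
\]
By \eqref{N1} and \eqref{N2}, the bracket is $\lesssim\cond(A,b)$. Choosing $Hy$ parallel to $\hat x-x$ completes the proof.
\end{proof}

\begin{remark}
The bound of \citet{bhp} estimates the two parts of $Ay-y_0r$ separately, and in the examples of \citet{grcar} they cancel. The proof above keeps this cancellation. It can be spoiled by an ill-conditioned block $H_k$, but only through errors in later columns, and \eqref{N2} shows that the problem is then correspondingly ill conditioned.
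\end{remark}

\subsection{Upper bounds for the backward error}

\begin{theorem}\label{thm:upper}
Whenever Algorithm~\ref{alg:hqr} does not break down, $\eta(\hat x)\lesssim u^{2/3}$. If in addition $u\kappa$ is sufficiently small, then $\eta(\hat x)\lesssim u\kappa^{1/4}$.
\end{theorem}

\begin{proof}
Write $x=\hat x$, $\xi=(-x^T,1)^T$, $r=\tilde b-\tilde Ax$ and $\rho=\|\tilde Z\xi\|$. Since $T'\xi=0$, identity \eqref{gram} gives
\begin{equation}\label{rho}
r^TJr=-\rho^2,\qquad\|\tilde A^TJr\|\lesssim u\|A\|_F\,\rho .
\end{equation}
In particular, $\rho\le\|r\|$. If $x=0$, then $d'=0$, and projecting the columns of $\tilde A$ orthogonally to $Jr$ shows that $\eta(x)\lesssim u$.

Otherwise normalize $\|A\|_F=\|x\|=1$ and put $\sigma=\|b\|+\|Ax\|$. As $\eta(x)\le\sigma$, we may assume $\sigma\ge u$. Then $\|d'\|\lesssim\sigma$ by \eqref{Ry}, and $\|r\|\lesssim\sigma$. Lemma~\ref{lem:rhs} now yields the following rule. If $x$ satisfies the normal equation after $\tilde A$ is changed by at most $\epsilon$ and $\tilde b$ by at most $\epsilon\sigma$, then $\eta(x)\lesssim u+\epsilon$. In particular, we may assume $\rho>0$.

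By \eqref{rho} and Lemma~\ref{lem:tools}(i), there is a matrix $B$ with
\[
\|B-\tilde A\|_F\lesssim u,\qquad \tilde b-Bx=r,\qquad B^TJr=\phi x,\qquad|\phi|\lesssim u\rho .
\]
Only the scalar $\phi$ remains. Each of the following changes makes the normal equation hold exactly.
\begin{enumerate}
\item Replace $B$ by $B+rx^T$. The residual becomes zero.
\item Replace $B$ by $B+(\phi/\rho^2)rx^T$. The residual remains a multiple of $r$, and $(B+(\phi/\rho^2)rx^T)^TJr=0$ by \eqref{rho}.
\item Replace $(B,\tilde b)$ by $(B+ex^T,\tilde b+e)$ with $e=-\phi Jr/\|r\|^2$. The residual remains $r$, and $\phi+e^TJr=0$. Here $\|e\|\lesssim u\rho/\|r\|\le u$ and $\|e\|/\sigma\lesssim u\rho/\|r\|^2$.
\end{enumerate}
Consequently,
\begin{equation}\label{three}
\eta(x)\lesssim u+\min\left\{\|r\|,\ \frac{u\|r\|}{\rho},\ \frac{u\rho}{\|r\|^2}\right\}.
\end{equation}
The three quantities have product $u^2$. This proves the first claim.

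Now let $u\kappa$ be sufficiently small, and put $\delta=\delta(B)$. By \eqref{gap}, $\delta\ge1/(2\kappa)$ and $|\phi|\le\delta\|r\|/24$. If $\rho^2\ge\delta\|r\|/24$, the minimum in \eqref{three} is at most
\[
\left(\frac{u\|r\|}{\rho}\right)^{3/4}\left(\frac{u\rho}{\|r\|^2}\right)^{1/4}=u\left(\frac{\|r\|}{\rho^2}\right)^{1/4}\lesssim u\kappa^{1/4}.
\]

Suppose instead that $\rho^2<\delta\|r\|/24$. Choose $y$ to minimize the norm of $w=r-By$ subject to $x^Ty=1$. Then $\|y\|\ge1$, and $B^Tw$ is a multiple of $x$. We claim that $\|w\|^2\ge\delta\|r\|/6$. If $\|w\|\ge\|r\|/2$, this follows from $\delta\le\|By\|\le3\|w\|$. Otherwise $\|By\|\ge\|r\|/2$, and \eqref{gap} gives
\[
\|w\|^2\ge w^TJw=y^TB^TJBy-\rho^2-2\phi\ge\left(\tfrac12-\tfrac18\right)\delta\|r\|.
\]
Hence $\|w\|^2\ge4|\phi|$ and $\|w\|\ge2\rho$. Lemma~\ref{lem:tools}(ii) gives a multiple $e$ of $Jw$ with $\phi+e^TJw-e^TJe=0$ and $\|e\|\lesssim u$. The matrix $B+ex^T$ has residual $r-e$, and
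\[
(B+ex^T)^TJ(r-e)=\phi x-B^TJe+\big(e^TJ(r-e)\big)x .
\]
This vector is a multiple of $x$, and its inner product with $y$ is $\phi+e^TJw-e^TJe=0$. It therefore vanishes, and $\eta(x)\lesssim u$ in this case.
\end{proof}

\begin{remark}
The third change alone shows that $\hat x$ satisfies a normal equation with $\|E\|_F\lesssim u\|A\|_F$ and $\|f\|\lesssim u(\|b\|+\|A\|_F\|\hat x\|)$. The geometric mean of $u\|r\|/\rho$ and $u\rho/(\|r\|\sigma)$ gives the easily evaluated bound
\[
\eta(\hat x)\lesssim u\left(1+\frac{\|A\|_F\|\hat x\|}{\|b\|+\|A\hat x\|}\right)^{1/2}.
\]
Instability thus requires heavy cancellation in the product $A\hat x$.
\end{remark}

\begin{remark}\label{rem:definite}
Definition \eqref{be} involves only the perturbed normal equation. If $u\kappa^{5/4}$ is sufficiently small, \eqref{gap} shows that the perturbed problem in Theorem~\ref{thm:upper} is also positive definite, so $\hat x$ is its minimizer. The lower bound below holds whether or not definiteness is required.
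\end{remark}

\subsection{Worst-case examples}

Consider binary arithmetic with $\ell$ significant bits, in which each operation is rounded to nearest with ties to even. Thus $u=2^{-\ell}$. Let $h=2^{-\nu}$, where the integer $\nu$ satisfies
\begin{equation}\label{nu}
10\le\nu\le(\ell-5)/3,\qquad 2\nu\ \text{divides none of}\ \ell,\ \ell+1,\ \ell+2 .
\end{equation}
Set
\[
c=\tfrac12(h^{-1}+h),\quad s=\tfrac12(h^{-1}-h),\quad\omega=h^3,\quad\mu=\tfrac u4,\quad\psi=\tfrac{45}4\omega,\quad\zeta=\tfrac{85}2\omega-\tfrac34\mu .
\]
With $p=n=3$ and $q=1$, define
\begin{equation}\label{example}
A=\begin{bmatrix}ch&\frac34h&\frac34h+s\psi\\[2pt]0&\frac54&\frac54-\frac{27}4\omega\\[2pt]0&0&15\omega\\[2pt]sh&-\frac34h&-\frac34h+c\psi\end{bmatrix},\qquad
b=\begin{bmatrix}s\zeta\\[2pt]\frac54\mu-\frac{51}2\omega\\[2pt]30\omega\\[2pt]c\zeta\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:lower}
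The entries in \eqref{example} are floating point numbers, $A^TJA$ is positive definite, and $\kappa\asymp h^{-4}$. Algorithm~\ref{alg:hqr} computes $[R,d]$ exactly and returns $\hat x=(0,-1,1)^T$, for which
\[
\eta(\hat x)\gtrsim u/h\asymp u\kappa^{1/4}.
\]
For every $\ell\ge35$, the choice $\nu=\lfloor(\ell-5)/3\rfloor$ is admissible and gives $\eta(\hat x)\gtrsim u^{2/3}$. All implied constants are absolute.
\end{theorem}

\begin{proof}
\emph{The exact factorization.} Let $W_i$ act on rows $i$ and $4$ as $\left[\begin{smallmatrix}c_i&s_i\\s_i&c_i\end{smallmatrix}\right]$, where
\[
(c_1,s_1)=(c,s),\qquad(c_2,s_2)=(\tfrac54,-\tfrac34),\qquad(c_3,s_3)=(\tfrac54,\tfrac34).
\]
The product $W=W_1W_2W_3$ satisfies $W^TJW=J$ and $\|W\|\le4/h$. Using $c-s=h$, direct multiplication gives
\begin{equation}\label{fact}
[A,b]=W\begin{bmatrix}R&d\\0&20\omega\end{bmatrix},\qquad
R=\begin{bmatrix}h&\frac34&\frac34\\0&1&1\\0&0&12\omega\end{bmatrix},\qquad d=\begin{bmatrix}0\\\mu\\12\omega\end{bmatrix}.
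\end{equation}
In exact arithmetic, the last row of the array is $(0,-\frac34,-\frac34+\psi,\zeta)$ after step 1 and $(0,0,9\omega,34\omega)$ after step 2.

We have $H=R^TR$, $\|Az\|\lesssim h^{-1}\|Rz\|$ and $\|z\|\lesssim h^{-3}\|Rz\|$. Therefore
\[
\|A_1z\|-\|A_2z\|=\frac{\|Rz\|^2}{\|A_1z\|+\|A_2z\|}\gtrsim h^4\|z\|.
\]
For $z=(0,-1,1)^T$, we have $\|Rz\|=12h^3$ and $\|Az\|\ge c\psi\gtrsim h^2$, so this order is attained. Since $\|A\|_F\asymp1$, it follows that $\kappa\asymp h^{-4}$.

\emph{The floating point computation.} An integer multiple of a power of two $g$ is representable if its modulus is at most $g/u$. By \eqref{nu}, $h\le2^{-10}$ and $\omega\ge32u$. The entries $A_{13},A_{43}$ are multiples of $h^4/8$ of modulus below $h$. The entries $s\zeta,c\zeta$ are multiples of $hu/32$ of modulus below $22h^2$. The numbers $b^{(2)},\zeta$ are multiples of $u/16$ of modulus below $43\omega$. So these are representable, and the same test applies directly to the remaining entries and to $c,s$. In all three steps, line 5 is exact: the pairs $(\alpha+\beta,\alpha-\beta)$ are $(1,h^2)$, $(\frac12,2)$ and $(24\omega,6\omega)$. We check line 6 step by step.

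\emph{Step 1, row 1.} In column 2, all operations are exact. In column 3, the two products are $\frac38(1+h^2)+cs\psi$ and the same number minus $\frac34$. Both have modulus in $(\frac14,\frac12)$, where the spacing is $u/2$. They differ by an even multiple of that spacing, so they receive the same rounding error, and the result is $\frac34$. In column 4, the two products are equal, and the result is $0$.

\emph{Step 1, row 4.} We have $s/c=1-2h^2+2h^4-\cdots$. By \eqref{nu}, every term has modulus at least $4u$ or at most $u/4$. The sum $\tau$ of the former terms is a multiple of $4u$ within $u/4$ of $s/c$. Thus $\fl(s/c)=\tau$, and $\frac34\tau$ is representable. In columns 2 and 3, the quotient $A_{4j}/c$ has modulus at most $2h^2$. Before its final rounding, the new entry is therefore within $\frac3{16}u+2h^2u<u/2$ of its exact value. That value is a floating point number of modulus in $(\frac12,1)$, so it is returned. Column 4 gives $\zeta$ exactly.

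\emph{Step 2.} In row 2, the products are $\frac{25}{16}-\frac{135}{16}\omega$ and $\frac9{16}-\frac{135}{16}\omega$ in column 3, and $\frac{25}{16}\mu-\frac{255}8\omega$ and $\frac9{16}\mu-\frac{255}8\omega$ in column 4. All four are representable, and the differences are $1$ and $\mu$.

In row 4, column 3 gives $\fl(-\frac35+9\omega)-\fl(-\frac35)=9\omega$, because $9\omega$ is a multiple of $u$. Column 4 gives the rounded value of $\fl(34\omega-\frac35\mu)+\fl(\frac35)\mu$. The spacing near $34\omega$ is $g=64\omega u$, and $\mu/g$ is an integer, so the first term has error at most $\frac25g$. The second has error at most $u^2/8<g/10$. The sum rounds to $34\omega$.

\emph{Step 3 and back substitution.} The entry $\frac54\cdot30\omega-\frac34\cdot34\omega=12\omega$ is exact, and so is all of $[R,d]$. Back substitution gives $\hat x^{(3)}=1$, $\hat x^{(2)}=\fl(\mu-1)=-1$ and $\hat x^{(1)}=0$.

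\emph{The backward error.} By \eqref{fact}, $r=b-A\hat x=W(0,\mu,0,20\omega)^T$. Define a test vector $y$ by $Ry=(\frac{64}5\omega,\ \mu-\frac{48}5\omega,\ 12\omega)^T$. Then
\begin{align*}
v&:=y-\hat x=\big((20\omega-\tfrac34\mu)/h,\ \mu-\tfrac{48}5\omega,\ 0\big)^T,\\
w&:=r-Ay=\omega\,W\big(-\tfrac{64}5,\ \tfrac{48}5,\ -12,\ 20\big)^T=\tfrac{64}5h^4(-1,0,0,1)^T,\\
\phi&:=(Ay)^TJr=\mu\big(\mu-\tfrac{48}5\omega\big)\le-2uh^3 .
\end{align*}
The norms of $b$, $r$, $Ay$ and $v$ are all $\lesssim h^2$.

Let $(E,f)$ attain $\eta=\eta(\hat x)$. Since $h^2\ge u/h$, we may assume $\eta\le h^2$. Put $e=E\hat x$ and $\tilde r=r+f-e$. Then $\|E\|,\|e\|\lesssim\eta$, $\|f\|\lesssim\eta h^2$, $\|\tilde r\|\lesssim h^2$, and $(A+E)^TJ\tilde r=0$.

Since $A_{(1)}^TJr=0$ by \eqref{fact}, the first component of this normal equation gives
\[
|A_{(1)}^TJe|=|A_{(1)}^TJf+E_{(1)}^TJ\tilde r|\lesssim\eta h^2 .
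\]
Now $2A_{(1)}^TJe=(e^{(1)}-e^{(4)})+h^2(e^{(1)}+e^{(4)})$. So $|e^{(1)}-e^{(4)}|\lesssim\eta h^2$, and
\begin{equation}\label{eJe}
e^TJe\ge(e^{(1)})^2-(e^{(4)})^2\ge-C\eta^2h^2\ge-C\eta h^4 .
\end{equation}
Next, multiply the normal equation by $y^T$, and use $(A+E)y=Ay+e+Ev$. This yields
\[
0=\phi-e^TJe+e^TJw+(Ay+e)^TJf+(Ev)^TJ\tilde r .
\]
Each of the last three terms has modulus $\lesssim\eta h^4$. With \eqref{eJe}, we obtain $2uh^3\le-\phi\lesssim\eta h^4$, that is, $\eta\gtrsim u/h$.

Finally, let $\ell\ge35$ and $\nu=\lfloor(\ell-5)/3\rfloor$. Then $\nu\ge10$, $2\nu<\ell$ and $4\nu>\ell+2$, so \eqref{nu} holds, and $h\asymp u^{1/3}$.
\end{proof}

\begin{remark}
The instability is not confined to numerically singular problems. Any fixed $\nu\ge10$ is admissible for infinitely many $\ell$, and then $\eta(\hat x)/u\gtrsim\kappa^{1/4}$ while $u\kappa\to0$. Under a constraint $u\kappa\le\epsilon_0$ with a small fixed $\epsilon_0$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the worst case has order $u^{3/4}$.
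\end{remark}

\begin{remark}
Only one rounding error survives in the example, namely $\fl(\mu-1)=-1$. Computing the factorization more accurately therefore cannot restore backward stability: any method that produces the exact $[R,d]$ and then uses back substitution in working precision returns the same $\hat x$.
\end{remark}

\section{SP method for the ILS problem}\label{sec:sp}

The SP method of \citet{zl} is the iteration $A_1^TA_1x_{k+1}=A_2^TA_2x_k+A^TJb$. Let $1-\gamma$ be the spectral radius of $(A_1^TA_1)^{-1}A_2^TA_2$. By \eqref{kappa}, $\|A_2z\|\le(1-1/\kappa)\|A_1z\|$, so $\gamma\ge1/\kappa$.

Algorithm~\ref{alg:sp} runs this iteration from $x_0=0$ in the variable $y=R_1x$, where $R_1$ is the triangular factor of $A_1$. Such a normalization is the device behind the stable direct methods of \citet{cgs} and \citet{xu}. The $1/k$ rate below adapts an exact arithmetic argument of \citet[Theorem 3.3]{dnr} for Richardson's iteration.

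\begin{algorithm}[ht]
\caption{Normalized SP method for the ILS problem \eqref{ils}.}\label{alg:sp}
\begin{algorithmic}[1]
\STATE Apply Householder QR to $A_1$, transforming $b_1$ as well. Let $[R_1,d_1]$ be the first $n$ rows.
\STATE Solve $YR_1=A_2$ by substitution. Set $g=d_1-Y^Tb_2$ and $y_0=0$.
\FOR{$j=0,\ldots,k-1$}
\STATE Update $y_{j+1}=g+Y^T(Yy_j)$.
\ENDFOR
\STATE Solve $R_1x_k=y_k$ by back substitution.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sp}
If $u\kappa$ is sufficiently small, then for every $k\ge1$ the output of Algorithm~\ref{alg:sp} satisfies
\[
\eta(\hat x_k)\lesssim u+\min\{1/k,\ \exp(-k\gamma/8)\}.
\]
\end{theorem}

\begin{proof}
Let $R_1,d_1,Y,g$ denote the computed quantities. By \citet[Theorems 8.5 and 19.4]{higham}, $[R_1,d_1]$ is exact for a columnwise relative perturbation $\lesssim u$ of $[A_1,b_1]$, and $\|YR_1-A_2\|\lesssim u\|Y\|\|A\|_F$. Hence $\|Y\|\le1+Cu\kappa\|Y\|$, which gives $\|Y\|\le2$. For all $z$ it follows that
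\[
\|R_1z\|-\|YR_1z\|\ge\tfrac12(\|A_1z\|-\|A_2z\|)\ge\tfrac\gamma4\|A_1z\|\ge\tfrac\gamma8\|R_1z\|.
\]
So the eigenvalues of $B=Y^TY$ lie in $[0,1-\gamma/8]$.

The computed iterates satisfy $\hat y_{j+1}=g+B\hat y_j+e_j$ with $\|e_j\|\lesssim u(\|g\|+\|\hat y_j\|)$. Put $y_j=\sum_{i<j}B^ig$. Its norm is nondecreasing in $j$, and $y_1=g$. Also
\[
\|\hat y_j-y_j\|=\Big\|\sum_{i<j}B^ie_{j-1-i}\Big\|\le8\kappa\max_{i<j}\|e_i\|.
\]
By induction, $\|\hat y_j-y_j\|\le\|y_j\|/2$ for all $j$. In particular, $\|e_i\|\lesssim u\|\hat y_k\|$ for $i<k$. Now
\[
g-(I-B)\hat y_k=B^kg-\sum_{i<k}(I-B)B^ie_{k-1-i}.
\]
Expand in an eigenbasis of $B$. For $0\le\lambda<1$ we have $\sum_i(1-\lambda)\lambda^i\le1$, so the sum has norm at most $\sqrt n\max_{i<k}\|e_i\|$. Moreover, $\lambda^k\le\min\{1/k,\lambda^k\}\sum_{i<k}\lambda^i$. Thus
\begin{equation}\label{test}
\|g-(I-B)\hat y_k\|\lesssim\tau\|\hat y_k\|,\qquad\tau=u+\min\{1/k,\exp(-k\gamma/8)\}.
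\end{equation}

Including the rounding error in $g$, we conclude that $(I-Y^TY)\hat y_k=d_1+f-Y^Tb_2$ with $\|f\|\lesssim\tau(\|b\|+\|\hat y_k\|)$. The back substitution gives $\tilde R\hat x_k=\hat y_k$ with $\|\tilde R-R_1\|\lesssim u\|A\|_F$. Hence $\|\hat y_k\|\le2\|A\hat x_k\|$ by \eqref{gap}, and $\hat x_k$ satisfies the normal equation of
\[
\left(\begin{bmatrix}\tilde R\\Y\tilde R\end{bmatrix},\ \begin{bmatrix}d_1+f\\b_2\end{bmatrix}\right).
\]
Restore rows $n+1,\ldots,p$, undo the orthogonal transformation, and apply Lemma~\ref{lem:rhs}.
\end{proof}

\begin{remark}
The SP method thus reaches backward error $O(u)$ in $O(\gamma^{-1}\log(1/u))$ steps. The last paragraph of the proof uses only the inequality in \eqref{test}, for some $\tau\ge u$. That inequality is therefore a valid stopping test for any solver of $(I-Y^TY)y=g$, including randomized coordinate descent.
\end{remark}

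\section{Concluding remarks}\label{sec:end}

To first order, the HQR method is as accurate as the conditioning of the ILS problem allows. In the backward error it can lose one third of the working digits, and no more. The normalized SP method has no such loss when $u\kappa$ is small.

Two questions remain. The first is the worst case of the HQR method when the perturbed problem must stay positive definite and $u\kappa^{5/4}$ is not small; see Remark~\ref{rem:definite}. The second is whether the randomized methods of \citet{zl}, which avoid factorizing $A_1$, can be made backward stable in working precision.

\end{document}
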